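# Prototype Selection in High Dimensions: The Exact Risk and the Optimality of Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-prototype classifier is easiest to interpret when its prototypes are actual observations. We determine what this restriction costs in high dimensions. For features uniform on the sphere in $\mathbf R^p$ and a random class boundary of degree $q$, we find the exact limiting risk of the best $k$ prototypes among $n$ observations. If $\log n\ll p^{q/(q+1)}$, no subset beats a coin toss, even one chosen with knowledge of the boundary. If $p^{q/(q+1)}\ll\log n\ll p$, some subset has vanishing risk, although 1-NN on the whole sample remains at chance. In between, the risk is an explicit logistic integral. We show that the set cover criterion of Bien and Tibshirani attains this risk, constant included, and that a convex relaxation does so in time polynomial in $n$. For general isotropic Gaussian boundaries, the best risk descends a staircase with steps at $\log n\approx p^{1/2},p^{2/3},p^{3/4},\dots$

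## 1 Introduction

Consider training points $x_1,\dots,x_n\in\mathbf R^p$ with labels $y_i\in\{\pm1\}$. A *selection* is a pair of disjoint sets $\mathcal P_+,\mathcal P_-$ of training points with nonempty union $\mathcal P$. The class assigned to a prototype need not be its training label. A selection classifies a new point by
$$\hat c(x)=\operatorname*{argmin}_{l\in\{\pm\}}\ \min_{z\in\mathcal P_l}\|x-z\|. \tag{1}$$
Condensing, editing, $K$-medoids and the prototype vector machine (PVM) of Bien and Tibshirani (2009) all produce selections.

Bien and Tibshirani favor observed prototypes because a specialist can inspect them. They also remark that this choice suffers from the curse of dimensionality, and they suggest adding centroids when $p$ is large. Their discussion leaves two questions. How much accuracy must *any* method give up if it keeps to observed points? And does the PVM, whose objective never evaluates the rule (1), give up more than it has to?

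In this paper we answer both questions exactly in a standard high-dimensional model. Selection weakens the curse without removing it. A linear boundary requires $\exp(\Theta(\sqrt p))$ observations, a quadratic one requires $\exp(\Theta(p^{2/3}))$, and so on. With the right radius, the PVM is asymptotically as accurate as the best subset of the sample.

Section 2 gives the limiting risk of the best selection, and Section 3 presents two ways of attaining it. Section 4 reviews related work, and Section 5 works through some examples. All proofs are in the Appendix.

### 1.1 The set cover criterion

Fix a radius $\epsilon$, and let $B(z)$ be the open $\epsilon$-ball around $z$. Let $N_l(x)$ count the points $z\in\mathcal P_l$ with $x\in B(z)$. For two classes, the PVM minimizes
$$\mathrm{Obj}(\mathcal P)=\sum_{i=1}^n\Big[1\{N_{y_i}(x_i)=0\}+N_{-y_i}(x_i)\Big]+\lambda|\mathcal P|. \tag{2}$$
Each training point pays one unit if its own class does not cover it, and one unit for every ball of the other class that does. We use the recommended value $\lambda=1/n$. The original program allows a point to serve both classes, but deleting such a point from both sets lowers (2).

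## 2 The best possible prototypes

### 2.1 The model

The training points are independent with the uniform distribution $\sigma$ on the unit sphere of $\mathbf R^p$. A *random spherical harmonic* of degree $r$ is
$$f_r(x)=\langle T_r,x^{\otimes r}\rangle,$$
where $T_r$ is a standard Gaussian vector in the space of symmetric traceless tensors of order $r$. The $T_r$ are independent of each other and of the sample. The label of $x$ is $\operatorname{sign}f(x)$, where
$$f=\sum_{r\ge1}a_rf_r,\qquad \sum_r a_r^2=1,$$
and the $a_r$ do not depend on $p$. Up to its constant term, every isotropic Gaussian field on the sphere is a weighted sum of this kind.

The risk of a selection is $R(\mathcal P)=\sigma\{x:\hat c(x)\ne\operatorname{sign}f(x)\}$. For $1\le k\le n$, we study
$$R^*(n,k)=\min_{|\mathcal P|\le k}R(\mathcal P).$$
This minimum uses full knowledge of $f$, so it bounds the risk of every selection method from below.

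Throughout, $p\to\infty$, $n\to\infty$ and $\log n=o(p)$. In this range the expected risk of 1-NN tends to $1/2$. Indeed, a test point is asymptotically orthogonal to its nearest neighbor, so their values of $f$ are asymptotically independent.

### 2.2 Boundaries of a single degree

Let $G$ be standard normal, and define
$$\theta_q(n,k)=\Big(\frac{2\log k}{p}\Big)^{q/2}\sqrt{2\log(n/k)},\qquad \mathcal R(\theta)=E\,\frac1{1+e^{2\theta|G|}}.$$
The function $\mathcal R$ decreases from $\mathcal R(0)=1/2$ to $\mathcal R(\infty)=0$. As a function of $k$, $\theta_q(n,k)$ increases up to $k=n^{q/(q+1)}$ and then decreases.

**Theorem 1.** *Let $f=f_q$ and $k_*=\min(k,n^{q/(q+1)})$. If $\theta_q(n,k_*)\to\theta\in[0,\infty]$, then*
$$R^*(n,k)\to\mathcal R(\theta)\quad\text{in probability.}$$
*In particular, if $\log n/p^{q/(q+1)}\to\tau\in[0,\infty]$, the best selection of any size has limiting risk*
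$$\mathcal R\Big(q^{q/2}\big(\tfrac{2\tau}{q+1}\big)^{(q+1)/2}\Big).$$

The two factors of $\theta_q$ have a simple heuristic meaning. The nearest of $k$ prototypes has inner product about $\rho=\sqrt{2\log k/p}$ with a test point, and a degree-$q$ signal is damped by $\rho^q$ over that distance. Keeping only $k$ of the $n$ points lets us use prototypes with $|f|\approx\sqrt{2\log(n/k)}$. More prototypes are closer, while fewer can be more extreme.

The main difficulty is to show that no cleverer subset does better. There are doubly exponentially many subsets, and a subset can be adapted to $f$ in any way. We prove that for every one of them, the limiting log-odds of its prediction is a $2\theta$-Lipschitz function of $f(x)$.

### 2.3 General boundaries

**Theorem 2.** *Let $q\ge0$, and suppose that $p^{q/(q+1)}\ll\log n\ll p^{(q+1)/(q+2)}$. For $f=\sum_ra_rf_r$,*
$$R^*(n,n)\to\frac1\pi\arccos\sqrt{a_1^2+\dots+a_q^2}\quad\text{in probability.}$$

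This is the limiting risk of the classifier $\operatorname{sign}\sum_{r\le q}a_rf_r$. The best selection therefore captures the first $q$ degrees of the boundary completely and gains nothing from the others.

## 3 Attaining the limit: two approaches

### 3.1 The integer program

**Theorem 3.** *Let $f=f_q$ and $k\le n^{q/(q+1)}$, and suppose that $\theta_q(n,k)\to\theta\in(0,\infty)$. Choose $\epsilon$ so that a ball centered on the sphere has $\sigma$-measure $1/k$. If $\mathrm{Obj}(\mathcal P)\le\min\mathrm{Obj}+o_P(n)$, then*
$$R(\mathcal P)\to\mathcal R(\theta)\quad\text{in probability.}$$
*Moreover, $|\mathcal P_\pm|/k$ converges to a positive constant, and all but $o_P(k)$ points $z\in\mathcal P_\pm$ satisfy $f(z)=\pm(1+o_P(1))\sqrt{2\log(n/k)}$.*

With $k=\lfloor n^{q/(q+1)}\rfloor$, the PVM thus matches the best subset of any size. It does so from the training labels and distances alone.

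### 3.2 Convex relaxation with randomized rounding

Theorem 3 tolerates an additive error of $o(n)$ in the objective. The rounded linear program of Bien and Tibshirani is guaranteed only to within $n/e$. We close this gap by optimizing the exponential bound that appears in their analysis. For $\alpha\in[0,1]^{2n}$, let $\hat\Lambda_l(x)=\sum_j\alpha_j^{(l)}1\{x\in B(x_j)\}$ and
$$\Phi(\alpha)=\sum_i\Big[e^{-\hat\Lambda_{y_i}(x_i)}+\hat\Lambda_{-y_i}(x_i)\Big]+\lambda\sum_{j,l}\alpha_j^{(l)}.$$

> 1. Minimize the convex function $\Phi$ to within additive error 1.
> 2. Put $x_j$ in $\mathcal P_l$ with probability $\alpha_j^{(l)}$, independently over $(j,l)$. Delete points placed in both sets.
> 3. Repeat step 2 a total of $n$ times, and keep the result with the smallest objective (2).

Projected gradient descent performs step 1 in time polynomial in $n$. We prove in Appendix E that, in the setting of Theorem 3, the output is within $o_P(n)$ of the optimum. It therefore has limiting risk $\mathcal R(\theta)$.

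## 4 Related Work

Subset selection for 1-NN goes back to Hart (1968). Devroye, Györfi and Lugosi (1996, Chapter 19) prove consistency of empirically optimized prototype rules in fixed dimension. Gottlieb, Kontorovich and Nisnevitch (2014) bound the size of a consistent subset in terms of margin and doubling dimension. Hanneke et al. (2021) and Györfi and Weiss (2021) give prototype rules that are universally consistent in separable metric spaces, and Kerem and Weiss (2023) derive error and compression rates. Those rates need $n$ to be at least exponential in $p$ before they become informative. We know of no earlier determination of the risk of the best subset when $p$ grows, and of no earlier statistical optimality result for (2).

Theorem 2 parallels the staircase of Ghorbani et al. (2021), who show that kernel regression on the sphere learns degree $q$ at $n\approx p^q$. The scale $\exp(\sqrt p)$ is known from the approximation of majority by DNF formulas (O'Donnell and Wimmer, 2007). It also governs the approximation of a ball by polytopes in Gaussian measure (De, Nadimpalli and Servedio, 2024, building on Nazarov, 2003). The estimate for small caps behind our upper bounds is of the same kind as the one used there.

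Our lower bound borrows several tools. Smoothing a maximum by exponential weights is used by Chernozhukov, Chetverikov and Kato (2013), and Belloni, Fang and Shen (2024) study differences of Gaussian maxima. The integration by parts in Step 4 of Appendix B is the one behind the identities of Ghirlanda and Guerra (1998); see also Arguin and Zindy (2014). Step 5 follows the Malliavin–Stein method (Nourdin and Peccati, 2012). Appendix D is a variant of the classical characterization of mixed Poisson processes by symmetry (Kallenberg, 2017).

## 5 Examples

**A linear boundary.** By rotational symmetry, Theorem 1 with $q=1$ holds for every hyperplane through the origin. If $\log n\sim\tau\sqrt p$, the best risk tends to $\mathcal R(\tau)$, and $\sqrt n$ prototypes attain it. Since $\mathcal R(\tau)\sim(\log2)/(\tau\sqrt{2\pi})$ for large $\tau$, halving a small error requires roughly squaring the sample size. In contrast, the two class means give vanishing risk as soon as $n\gg p$.

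**A quadratic boundary.** If $q=2$ and $\log n\sim\tau p^{2/3}$, the best risk tends to $\mathcal R(2(2\tau/3)^{3/2})$, and $n^{2/3}$ prototypes attain it. A fitted quadratic classifier needs only $O(p^2)$ observations for any fixed accuracy.

**A limited budget.** Let $\log n=p^\gamma$ and $\log k=p^{\gamma'}$, with $0<\gamma'<\gamma<1$. The best risk tends to 0 if $q\gamma'+\gamma>q$, and to $1/2$ if $q\gamma'+\gamma<q$. Additional observations can thus substitute for prototypes at a known rate.

## 6 Discussion

We have found the exact price of using observed prototypes in one high-dimensional model, and shown that set cover pays no more than this price. The bounds also apply to any dissimilarity that is an increasing function of Euclidean distance, such as the Gaussian kernel distance.

Theorem 3 carries a caution about interpretation. A typical observation has $|f|$ of order one, whereas the selected prototypes have $|f|\to\infty$. They are real observations, but highly atypical ones.

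The results are asymptotic, and they concern uniform features and noiseless labels. For $q\ge2$ they describe a random boundary, and particular boundaries may behave differently. We have not analyzed the greedy PVM algorithm or learned dissimilarities.

## Appendix A. Properties of a typical sample

Write $\ell=\log n$. Positive constants $C,c$ do not depend on $p$. Fix $Q$, and let
$$\mathbf f=(f_1,\dots,f_Q),\qquad X\sim N(0,I_p),\qquad F_r=p^{-r/2}f_r(X),\qquad F=(F_1,\dots,F_Q).$$

We use two standard facts. First, if $A$ is a symmetric traceless tensor of order $a$, then $\langle A,X^{\otimes a}\rangle=\langle A,\mathbf H_a(X)\rangle$, where $\mathbf H_a$ is the Hermite tensor. This variable has second moment $a!\|A\|^2$. Fixing some arguments of $T_r$ leaves such a tensor. Second, $Ef_r(x)f_r(x')=\Gamma_r(\langle x,x'\rangle)$ for unit vectors, where $\Gamma_r$ is the monic Gegenbauer polynomial:
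$$\Gamma_r(t)=t^r+\sum_{1\le b\le r/2}O(p^{-b})\,t^{r-2b},\qquad\Gamma_r(1)\le1.\tag{3}$$

**Claim.** *For $r,r'\le Q$ and each fixed $\eta>0$, the following hold with probability tending to one, the limits being in probability.*

- **(A1)** $\delta:=\max_{i\ne j}|\langle x_i,x_j\rangle|\to0$.
- **(A2)** *Given the tensors, the laws of $F$ and of $\mathbf f$ under $\sigma$ tend to $N(0,I_Q)$. Also $E_X\big|\langle\nabla F_r,\nabla F_{r'}\rangle-r1\{r=r'\}\big|\to0$.*
- **(A3)** *$|T_r(x_{i_1},\dots,x_{i_r})|\le C\sqrt\ell$ for all indices. For $1\le a\le r$ and all unit vectors $v_i$, $\|T_r(v_1,\dots,v_{r-a},\cdot)\|\le Cp^{a/2}$.*
- **(A4)** *For every $k\le n$, at most $k^{1-\eta^2/4}$ indices satisfy $|f_r(x_i)|>\sqrt{2\log(n/k)}+\eta\sqrt\ell$.*
- **(A5)** *Let $r=b_1+\dots+b_m$, with $m\ge2$ and all $b_v\ge1$. Every set of $k$ training points contains at most $Ck^{m-c}$ tuples of distinct points with $|\langle T_r,x_{i_1}^{\otimes b_1}\otimes\dots\otimes x_{i_m}^{\otimes b_m}\rangle|>\eta\sqrt\ell$. Here $C,c$ depend on $\eta$.*

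*Proof.* (A1) follows from $P(|\langle x_1,x_2\rangle|>t)\le2e^{-pt^2/2}$ and a union bound.

For (A2), let $x,x'$ be independent uniform points. By (3), $(\mathbf f(x),\mathbf f(x'))$ tends in law to $N(0,I_{2Q})$. So for bounded continuous $g$, the mean of $\int g(\mathbf f)\,d\sigma$ converges to the Gaussian integral of $g$, and its variance tends to zero. The statement for $F$ follows because $|X|/\sqrt p\to1$. At a fixed unit vector $x$, the gradient $\nabla f_r(x)$ has radial component $rf_r(x)$ and tangential component $N(0,\Gamma_r'(1)I_{p-1})$, with $\Gamma_r'(1)\to r$. The law of large numbers and homogeneity give the gradient statement.

The first part of (A3) is a union bound over $n^r$ Gaussian variables of variance at most one. For fixed $v_i$, the norm in the second part is a 1-Lipschitz function of $T_r$ with mean at most $p^{a/2}$. Apply Gaussian concentration on a $1/(2r)$-net of size $e^{O(p)}$, and extend by multilinearity.

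For (A4), with probability tending to one all $|f_r(x_i)|\le2\sqrt\ell$. Since $E\big[e^{f_r(x_i)^2/2};|f_r(x_i)|\le2\sqrt\ell\big]\le C\sqrt\ell$, Markov's inequality gives $\sum_ie^{f_r(x_i)^2/2}\le n\ell$ with probability tending to one. The count in (A4) is then at most $k\ell n^{-\eta^2/2}\le k^{1-\eta^2/4}$.

For (A5), fix an integer $t$, and take disjoint index sets $I_1,\dots,I_m$ of size $t$. By (A1), the tensor $\bigotimes_v\sum_{i\in I_v}x_i^{\otimes b_v}$ has squared norm at most $(2t)^m$. By a union bound over at most $n^{mt}$ choices, its inner product with $T_r$ is always at most $2(2t)^{m/2}\sqrt{mt\ell}$ in absolute value. For large $t$ this is less than $t^m\eta\sqrt\ell$, because $m\ge2$. So no product $I_1\times\dots\times I_m$ consists entirely of offending tuples of one sign.

Erdős (1964) proved that an $m$-uniform hypergraph on $N$ vertices, with no complete $m$-partite subhypergraph having parts of size $t$, has $O(N^{m-1/t^{m-1}})$ edges. Apply this to $m$ copies of the given set, once for each sign. ∎

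To prove convergence in probability, it suffices to show that every subsequence has a further subsequence converging almost surely. We may therefore condition on the sample and the tensors, and treat (A1)–(A5) as properties of a deterministic sequence. We do so except where we explicitly average over them.

## Appendix B. A bound for every selection

Extend $\hat c$ by $\hat c(X)=\hat c(X/|X|)$.

**Claim.** *Fix $r\le Q$. Take any sequence of selections, and put $k=|\mathcal P|$ and $\rho=\sqrt{2\log k/p}$. Suppose that $\rho^r\sqrt\ell$ is bounded and $\limsup\theta_r(n,k)\le\theta<\infty$. Suppose that $(F,\hat c(X))$ tends in law to $(\mathbf G,Y)$, and let $h(t)=E[Y\mid\mathbf G=t]$. Then for every smooth, compactly supported probability density $\chi$ on $\mathbf R^Q$, the convolution $h_\chi=\chi*h$ satisfies*
$$|\partial h_\chi/\partial t_r|\le\theta(1-h_\chi^2).\tag{4}$$

*Proof.* Number the prototypes $1,\dots,k$, and let $\hat y_j$ be their assigned classes. Write $\nabla_j$ for the derivative in the direction $x_j$.

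Suppose first that $k$ is bounded along a subsequence. By (A3), $E(\nabla_jF_{r'})^2\le C\ell/p\to0$ for every $r'\le Q$. By (A1) and the Gaussian Poincaré inequality, $F$ is within $o(1)$ in $L^2$ of a function of the component of $X$ orthogonal to the prototypes. That component is independent of $\hat c(X)$. Hence $h$ is constant, and (4) holds.

Now let $k\to\infty$. Fix $K>1$, and set
$$u=\sqrt{2\log k},\quad S_j=\langle X,x_j\rangle,\quad W_j=\frac{e^{KuS_j}}{\sum_ie^{KuS_i}},\quad H=\sum_j\hat y_jW_j.$$
The nearest prototype is the one with the largest $S_j$. Let $\partial_i=\partial/\partial S_i$. Gaussian integration by parts gives
$$E[S_jV]=E\nabla_jV,\tag{5}$$
and on functions of $S$ we have $\nabla_j=\partial_j+\sum_{i\ne j}\langle x_i,x_j\rangle\partial_i$. Since $\partial_iW_j=KuW_j(1\{i=j\}-W_i)$, induction gives
$$|\partial_{i_1}\cdots\partial_{i_m}W_j|\le Cu^m\prod_{i\in\{j,i_1,\dots,i_m\}}W_i,\tag{6}$$
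where each distinct index appears once in the product. Constants may depend on $K$.

**Step 1: the weights concentrate on $S_j\approx u$.** Let $M=\max_jS_j$. We have $EM\le u$ and $\operatorname{Var}M\le1$. The Sudakov–Fernique inequality and (A1) give $EM\ge(1-o(1))u$. So $M/u\to1$ in $L^2$. For $\eta>0$,
$$E\sum_je^{KuS_j}1\{S_j<(1-\eta)u\}\le ke^{u^2/2}e^{(K-1)(1-\eta)u^2}=e^{Ku^2-(K-1)\eta u^2}.$$
The denominator of $W_j$ is at least $e^{KuM}=e^{Ku^2(1-o_P(1))}$. Hence the total weight on $\{j:S_j<(1-\eta)u\}$ tends to zero in probability. The indices with $M-S_j>u$ contribute at most $kue^{-Ku^2}\to0$ to $\sum_jW_j(M-S_j)$. It follows that
$$E\sum_jW_j|S_j-u|=o(u).\tag{7}$$

**Step 2: sparse sets carry no weight.** Let $\mathcal E$ be a set of at most $Ck^{m-c}$ tuples of $m$ distinct indices. The sum of $m$ distinct scores has variance at most $m(1+m\delta)$. So all $m$ scores exceed $(1-\eta)u$ with probability at most $k^{-m(1-\eta)^2/(1+m\delta)}$. A union bound with small $\eta$, together with Step 1, gives
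$$E\sum_{\mathcal E}W_{j_1}\cdots W_{j_m}\to0.\tag{8}$$
Put $w_j=\rho^rf_r(x_j)$. These numbers are bounded by (A3). By (A4) and (8) with $m=1$,
$$E\sum_jW_j(|w_j|-\theta)_+\to0.\tag{9}$$

**Step 3: the derivative toward a nearby prototype.** Let $D_j=(u/r)\nabla_jF_r$. We show that
$$E\sum_jW_j(D_j-w_j)^2\to0.\tag{10}$$
Put $d=r-1$ and $A_j=T_r(x_j,\cdot)$, so that $D_j=up^{-r/2}\langle A_j,\mathbf H_d(X)\rangle$. We use the product formula and the integration by parts formula for Hermite tensors (Nourdin and Peccati, 2012):
$$\langle A,\mathbf H_d\rangle^2=\sum_{a=0}^da!\binom da^2\langle A\otimes_aA,\mathbf H_{2d-2a}\rangle,\qquad E[V\langle A',\mathbf H_m\rangle]=E\langle A',\nabla^mV\rangle.$$
Here $\otimes_a$ contracts $a$ pairs of indices. By the chain rule,
$$\nabla^mW_j=\sum_{i_1,\dots,i_m}(\partial_{i_1}\cdots\partial_{i_m}W_j)\,x_{i_1}\otimes\dots\otimes x_{i_m}.$$
By (6), the absolute values of these coefficients, summed also over $j$, total at most $Cu^m$.

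Expand $E\sum_jW_jD_j^2$ in this way. For $a\ge1$, (A3) and Cauchy–Schwarz bound each contraction by $Cp^a$. The contribution of that term is at most $Cu^2p^{-r}u^{2d-2a}p^a=C\rho^{2(r-a)}\to0$. The term $a=0$ equals
$$u^2p^{-r}\sum_{j,i_1,\dots,i_{2d}}E[\partial_{i_1}\cdots\partial_{i_{2d}}W_j]\;T_r(x_j,x_{i_1},\dots,x_{i_d})\,T_r(x_j,x_{i_{d+1}},\dots,x_{i_{2d}}).$$
Both tensor factors are $O(\sqrt\ell)$, and $\rho^{2r}\ell$ is bounded. Unless all the indices are equal, one of the factors involves two distinct points. By (A5), that factor is at most $\eta\sqrt\ell$ outside a set to which (8) applies. Grouping tuples by their pattern of equalities and using (6), we see that these terms contribute $O(\eta)+o(1)$, for every $\eta$. What remains is
$$\sum_jw_j^2\,u^{-2d}E\,\partial_j^{2d}W_j.$$
Apply (5) to $V=\partial_j^mW_j$. By (6), (7) and (A1),
$$\sum_j\big|E\partial_j^{m+1}W_j-uE\partial_j^mW_j\big|=o(u^{m+1}).$$
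Iterating gives $E\sum_jW_jD_j^2=E\sum_jW_jw_j^2+o(1)$. The same calculation with one tensor factor gives $E\sum_jW_jw_jD_j=E\sum_jW_jw_j^2+o(1)$. This proves (10).

**Step 4: the leading prototypes are exchangeable.** Let $g\ge0$ be smooth and bounded with bounded gradient, and suppose that $Eg(\mathbf G)>0$. Abbreviate $g=g(F)$. On tuples of distinct indices, define the symmetric measure
$$\nu_m(j_1,\dots,j_m)=K^{m-1}EV,\qquad V=g\,W_{j_1}\cdots W_{j_m}.$$
Apply (5) to $V$ in the direction $x_{j_v}$. This gives
$$uEV=Ku\,E[(1-mW_{j_v})V]+\text{error}.$$
The absolute errors, summed over tuples, are $o(u)$. Indeed, replacing $S_{j_v}$ by $u$ is covered by (7), the derivatives $\partial_i$ with $i\ne j_v$ contribute $O(\delta u)$, and differentiating $g$ contributes $O(1)$ by (A2).

Average over $v=1,\dots,m$, and note that $1-\sum_vW_{j_v}$ is the weight of all the other indices. We find that the marginal of $\nu_{m+1}$ on its first $m$ coordinates is within $o(1)$ of $\nu_m$ in total variation. In particular, each $\nu_m$ has mass $Eg+o(1)$. Cauchy–Schwarz, applied to $\sum_v\hat y_{j_v}$ under $\nu_m$, now gives
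$$m^2(E[gH])^2\le Eg\cdot\Big(mEg+m(m-1)\sum_{i\ne j}\nu_2(i,j)\hat y_i\hat y_j\Big)+o(1).$$
Also $KE[g(1-H^2)]=\sum_{i\ne j}\nu_2(i,j)(1-\hat y_i\hat y_j)$. Since $m$ is arbitrary,
$$KE[g(1-H^2)]\le Eg-\frac{(E[gH])^2}{Eg}+o(1).\tag{11}$$
With $g=1$, the mass of $\nu_2$ shows that $E\sum_jW_j^2\to1-1/K$. Since $\max_jW_j\ge\sum_jW_j^2$,
$$E|H-\hat c(X)|\le2/K+o(1).\tag{12}$$

**Step 5: the differential inequality.** Let $g$ have compact support, and write $g_r=\partial g/\partial t_r$. As $F_r$ lies in the $r$th Wiener chaos, $rE[F_rV]=E\langle\nabla F_r,\nabla V\rangle$. Taking $V=gH$ and using (A2),
$$E[(F_rg-g_r)H]=KE\Big[g\sum_jW_j(\hat y_j-H)D_j\Big]+o(1).$$
We have $\sum_jW_j|\hat y_j-H|=1-H^2$. By (9) and (10), the right side is therefore at most $\theta KE[g(1-H^2)]+o(1)$ in absolute value. Apply (11) and (12), let $p\to\infty$, and then let $K\to\infty$. With all functions now evaluated at $\mathbf G$,
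$$|E[(G_rg-g_r)h]|\le\theta\Big(Eg-\frac{(E[gh])^2}{Eg}\Big).$$
Finally, take $g=\chi(t-\cdot)/\phi$, where $\phi$ is the density of $\mathbf G$. Then $Eg=1$, $E[gh]=h_\chi(t)$, and the left side is $|\partial h_\chi/\partial t_r|$. ∎

**Consequence.** Inequality (4) says that $\operatorname{artanh}h_\chi$ is $\theta$-Lipschitz in $t_r$. (If $|h_\chi|$ reaches 1, apply this to $(1-\eta)h_\chi$ and let $\eta\to0$.) Reversing the sign of $t_r$ therefore changes $h_\chi(t)$ by at most $2\tanh(\theta|t_r|)$. Symmetrizing in $G_r$ and shrinking $\chi$ to a point gives $E[Y\operatorname{sign}G_r]\le E\tanh(\theta|G_r|)$. Equivalently,
$$P(Y\ne\operatorname{sign}G_r)\ge\mathcal R(\theta).\tag{13}$$
If $\theta=0$, then $h$ does not depend on $t_r$.

## Appendix C. Small balls

From now on $k\to\infty$, and $B(z)=\{x:\langle x,z\rangle>\rho\}$ is the ball of measure $1/k$ on the sphere. This redefines $\rho$. The density of $\langle x,z\rangle$ is proportional to $(1-t^2)^{(p-3)/2}$, so we still have $\rho\sim\sqrt{2\log k/p}$.

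Comparing this density with its value at $\rho$ shows that $pρ(\langle x,z\rangle-\rho)$ has density $\psi(t)/k$, where
$$\psi(t)\to e^{-t}\ \text{ locally uniformly},\qquad\psi(t)\le C\max(e^{-t/2},e^{-3t/2}).\tag{14}$$
A uniform point of $B(z)$ can be written as $\tau z+\sqrt{1-\tau^2}\,\xi$, where $\xi$ is an independent uniform unit vector orthogonal to $z$. The same comparison gives $\tau/\rho\to1$ in probability and $P(\tau-\rho>y)\le e^{-cpy^2}$.

**Claim 1.** *Suppose that $\rho^q\sqrt\ell$ is bounded, and put $w_j=\rho^qf_q(x_j)$. If $x$ is uniform on $B(x_j)$, then $f_q(x)-w_j$ tends in law to $N(0,1)$, uniformly in $j\le n$.*

*Proof.* Generate $\xi$ by normalizing $X-\langle X,x_j\rangle x_j$. Since $\rho\sqrt p\to\infty$, we obtain $x=\gamma(X/\sqrt p+\tau'x_j)$ for scalars with $\gamma\to1$ and $\tau'/\rho\to1$ in probability. Now
$$f_q(X/\sqrt p+\tau'x_j)=F_q+\tau'^qf_q(x_j)+\sum_{a=1}^{q-1}\binom qa\tau'^{\,q-a}p^{-a/2}\langle T_q(x_j,\dots,x_j,\cdot),X^{\otimes a}\rangle.$$
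By (A3), the $w_j$ are bounded and the last sum is $O_P(\rho)$. Apply (A2). ∎

The next claim constructs good selections. In it, the tensors are random again.

**Claim 2.** *Fix $w\in\mathbf R^Q\setminus\{0\}$ and $\eta\in(0,1)$. Suppose that*
$$\sum_rw_r^2\rho^{-2r}\le2(1-\eta)\log(n/k).$$
*There is a function $\alpha\ge0$ on the sphere, depending only on the tensors, such that $\sup\alpha\to0$ and $\Lambda(x)=n\int_{B(x)}\alpha\,d\sigma$ satisfies*
$$\int\big|\Lambda-e^{w\cdot\mathbf f-|w|^2/2}\big|\,d\sigma\to0.$$
*Both limits are in probability.*

*Proof.* The hypothesis implies $n/k\to\infty$, and $\rho^{-2r}=o(p)$ whenever $w_r\ne0$.

*Case 1: $w_r\ne0$ for some $r\ge2$.* Then $\rho^2\sqrt p\to\infty$. The Gaussian field $U=\sum_rw_r\rho^{-r}f_r$ has covariance $\Gamma=\sum_rw_r^2\rho^{-2r}\Gamma_r$ and variance $v=\Gamma(1)\le2(1-\eta)\log(n/k)$. Put $L=e^{U-v/2}$.

Fix $x$. Let $A$ be the average of $L$ over $B(x)$, and let $A'=e^{w\cdot\mathbf f(x)}/Ee^{w\cdot\mathbf f(x)}$. For independent uniform $z,z'\in B(x)$,
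$$EA^2=Ee^{\Gamma(\langle z,z'\rangle)},\qquad E[AA']=E\exp\sum_rw_r^2\rho^{-r}\Gamma_r(\langle x,z\rangle).$$
Here $\langle z,z'\rangle=\tau\tau'+\sqrt{(1-\tau^2)(1-\tau'^2)}\,\zeta$, where $\zeta=\langle\xi,\xi'\rangle=O_P(p^{-1/2})$. So $\langle z,z'\rangle/\rho^2\to1$, and by (3) both exponents tend to $|w|^2$ in probability. Also by (3),
$$|\Gamma(\langle z,z'\rangle)|\le C+o(p)\big[(\tau-\rho)^2+(\tau'-\rho)^2+\zeta^2\big].$$
For the term $r=1$, this uses $\rho^{-2}|\zeta|\le1+\rho^{-4}\zeta^2$. The three variables in the brackets are independent, with tails at most $2e^{-cpy^2}$ before squaring. Hence $e^{\Gamma}$ is uniformly integrable, and $EA^2\to e^{|w|^2}$.

Fatou's lemma gives $\liminf E[AA']\ge e^{|w|^2}$, and clearly $EA'^2\to e^{|w|^2}$. Thus $E(A-A')^2\to0$. Now set
$$\alpha=(k/n)\,L\,1\{L\le(n/k)^{1-\eta/2}\}.$$
The truncation changes $A$ in mean by $P\big(N(v/2,v)>(1-\eta/2)\log(n/k)\big)$, which tends to zero. Integrating over $x$ completes this case.

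*Case 2: only $w_1$ is nonzero.* By symmetry, assume $w_1>0$. Put $s=w_1/\rho$, so that $s\to\infty$ and $s=o(\sqrt p)$. Since $|T_1|^2/p\to1$, the cap $D=\{f_1>s\}$ has measure $e^{-(1+o(1))s^2/2}\gg k/n$. Set $\alpha=k1_D/(n\sigma(D))$.

Then $\Lambda$ is the density of a point $x$ obtained by drawing $z$ uniformly from $D$ and then $x$ uniformly from $B(z)$. For this point, $f_1(z)/s\to1$ in probability, and
$$f_1(x)=\tau f_1(z)+\sqrt{1-\tau^2}\,\langle T_1,\xi\rangle$$
tends in law to $N(w_1,1)$. Under $\sigma$, $f_1$ tends in law to $N(0,1)$.

The overlap of two caps grows as their centers approach, so $\Lambda$ is a nondecreasing function of $f_1(x)$. Comparing the two laws on short intervals shows that this function tends locally uniformly to $e^{w_1t-w_1^2/2}$. Finally, $\int\Lambda\,d\sigma=1$ and $e^{w_1f_1}$ is uniformly integrable, so Scheffé's argument gives convergence in $L^1$. ∎

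## Appendix D. The limit of a cover

Take selections with $|\mathcal P|\le Ck$. For $x\sim\sigma$, let $t_j=p\rho(\langle x,x_j\rangle-\rho)$. Let $\Pi_l$ be the point process of the $t_j$ with $x_j\in\mathcal P_l$, viewed on $(-\infty,\infty]$. Then $N_l(x)=\Pi_l(0,\infty)$, and $\hat c(x)$ is the class of the largest point.

By (14), $(f_q(x),\Pi_+,\Pi_-)$ is tight. In any subsequential limit, the point processes have mean measure at most $Ce^{-t}dt$.

**Claim.** *Any such limit $(G,\Pi_+,\Pi_-)$ can be represented using finite random variables $\Lambda_\pm\ge0$ so that, given $(G,\Lambda_+,\Lambda_-)$, the $\Pi_\pm$ are independent Poisson processes with intensities $\Lambda_\pm e^{-t}dt$.*

*Proof.* For $\omega:\mathbf R\times\{\pm\}\to[0,1]$, define
$$\Psi(\omega)=\prod_j(1-\omega(t_j,\hat y_j)),\qquad A_\pm(\omega)=\int\omega(t,\pm)e^{-t}dt.$$
Let $g$ be bounded and Lipschitz. Let $\omega_0,\omega_1$ be step functions that vanish far to the left and have the same $A_\pm$. We first show that
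$$E[g(f_q)\Psi(\omega_0)]-E[g(f_q)\Psi(\omega_1)]\to0.\tag{15}$$

Convolve both functions with $(M/2)e^{-M|t|}$, where $M\ge2$. This multiplies all the $A_\pm$ by the same factor. Since $|\Psi(\omega)-\Psi(\tilde\omega)|\le\sum_j|\omega-\tilde\omega|(t_j,\hat y_j)$, (14) shows that the limiting error it causes vanishes as $M\to\infty$. So we may assume that both functions satisfy $|\omega'|\le M\omega$ and $\omega\le Ce^{2t}$.

Put $\omega_s=(1-s)\omega_0+s\omega_1$ and $\Delta=\omega_1-\omega_0$. Then
$$\frac d{ds}E[g(f_q)\Psi(\omega_s)]=-\sum_jE[\Delta(t_j,\hat y_j)V_j],\qquad V_j=g(f_q(x))\prod_{i\ne j}(1-\omega_s(t_i,\hat y_i)).$$
Write $x=\tau x_j+\sqrt{1-\tau^2}\,\xi$, and vary $t_j$ over a bounded interval with $\xi$ fixed. We have
$$\frac{dx}{dt_j}=\frac{x_j-\tau x}{p\rho(1-\tau^2)}.$$
By (A3), $|df_q/dt_j|\le C/(\rho\sqrt p)\to0$. For $i\ne j$, we have $|dt_i/dt_j|\le C(\delta+\rho)$. The derivative of the product in $V_j$ is therefore at most
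$$CM(\delta+\rho)\sum_{i\ne j}\omega_s(t_i,\hat y_i)\prod_{i'\ne i,j}(1-\omega_s(t_{i'},\hat y_{i'}))\le CM(\delta+\rho).$$
The last sum is at most one because it is the probability of exactly one success in independent trials.

Thus $V_j$ varies by $o(1)$ over the interval, uniformly in $j$, $\xi$ and $s$. Now $\xi$ is independent of $t_j$, and $\int\Delta(t,\pm)e^{-t}dt=0$. By (14) and dominated convergence, $E[\Delta(t_j,\hat y_j)V_j]=o(1/k)$ uniformly. Summing over $j$ and integrating over $s$ proves (15).

In the limit, we may therefore replace $\omega$ by $A_\pm e^{-m}1\{t>-m\}$ for any large $m$, where $A_\pm=A_\pm(\omega)$:
$$E[g(G)\Psi(\omega)]=E\Big[g(G)\prod_{l=\pm}(1-A_le^{-m})^{\Pi_l(-m,\infty)}\Big].$$
The variables $e^{-m}\Pi_\pm(-m,\infty)$ have bounded means. Along a subsequence of $m$, they converge in law, jointly with $G$, to some $\Lambda_\pm$. The right side then tends to $E[g(G)e^{-A_+\Lambda_+-A_-\Lambda_-}]$. This is the generating functional of the stated process, and it determines the joint law. ∎

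## Appendix E. Optimality of the PVM

**Claim.** *Theorem 3 holds. In its setting, the algorithm of Section 3.2 returns a selection within $o_P(n)$ of the optimum.*

*Proof.* The hypotheses imply that $k\to\infty$, that $n/k\ge n^{1/(q+1)}$, and that $\rho^q\sqrt\ell$ is bounded. For $b\ge0$, define
$$\mathcal J_\theta(b)=E\big[1\{G>0\}\exp(-be^{\theta G})+1\{G<0\}\,be^{\theta G}\big].$$
This function is strictly convex, has negative derivative at 0, and tends to infinity. It therefore has a unique minimizer $b^*>0$. Call the minimum value $\mathcal J^*$.

**Step 1: the optimum is at most $(2\mathcal J^*+o_P(1))n$.** Fix $0<\theta'<\theta$. Apply Claim 2 of Appendix C with $w_q=\pm\theta'$ and all other coordinates zero. After multiplication by a constant, we obtain functions $\alpha^\pm$ with supremum $o_P(1)$, whose corresponding $\Lambda^\pm$ are within $o_P(1)$ of $b^*e^{\pm\theta'f}$ in $L^1(\sigma)$.

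Set $\alpha_j^{(\pm)}=\alpha^\pm(x_j)$. Given $f$ and $x_i$, the variable $\hat\Lambda_\pm(x_i)$ has mean $(1-1/n)\Lambda^\pm(x_i)+o_P(1)$ and variance at most $\Lambda^\pm(x_i)\sup\alpha^\pm$. The law of large numbers and (A2) give $\Phi(\alpha)/n\to2\mathcal J_{\theta'}(b^*)$. Letting $\theta'\uparrow\theta$ shows that $\min\Phi\le(2\mathcal J^*+o_P(1))n$.

Since $\prod_j(1-\alpha_j)\le e^{-\sum_j\alpha_j}$, a rounding of any $\alpha$ has expected objective at most $\Phi(\alpha)$. By Markov's inequality, all $n$ roundings exceed $(1+n^{-1/2})\Phi(\alpha)$ with probability at most $(1+n^{-1/2})^{-n}\to0$. So both the optimum and the output of the algorithm have objective at most $(2\mathcal J^*+o_P(1))n$.

In the remaining steps, $\mathcal P$ is any selection satisfying this bound.

**Step 2: passing to the population.** Define
$$J_+=\sigma\{f>0,\,N_+=0\}+\sum_{z\in\mathcal P_+}\sigma(B(z)\cap\{f<0\}),$$
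and define $J_-$ symmetrically. Since $k\ell/n\to0$, Bernstein's inequality and a union bound show that the empirical and true measures of $B(x_j)\cap\{\pm f<0\}$ differ by $o_P(1/k)$, uniformly in $j$. By Claim 1 of Appendix C, the true measures are at least $c/k$. Every prototype thus costs at least $cn/k$ in (2), after decreasing $c$, and so $|\mathcal P|\le Ck$.

For a fixed set of at most $Ck$ indices, condition on $f$ and on those points, and apply Hoeffding's inequality to the remaining points. A union bound over index sets shows that the empirical and true measures of $\{\pm f>0,\,N_\pm=0\}$ differ by $O_P(\sqrt{k\ell/n})$, uniformly. Hence
$$\mathrm{Obj}(\mathcal P)/n=J_++J_-+o_P(1).$$

**Step 3: the limit is forced.** As in Appendix A, pass to a deterministic subsequence. We may assume that the limit of Appendix D exists, and that $k^{-1}\sum_{x_j\in\mathcal P_+}\delta_{w_j}$ converges to a finite measure $\mu$. By (A4), $\mu$ is supported on $[-\theta,\theta]$. Put
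$$\bar\Lambda(t)=\int e^{wt-w^2/2}\,\mu(dw).$$
For bounded continuous $g\ge0$, Fatou's lemma and Claim 1 of Appendix C give
$$E[g(G)\Lambda_+]\le\lim\int g(f)N_+\,d\sigma=\int Eg(G+w)\,\mu(dw)=E[g(G)\bar\Lambda(G)].$$
So $E[\Lambda_+\mid G]\le\bar\Lambda(G)$.

Let $b=\bar\Lambda(0)$. Because $w\le\theta$ on the support of $\mu$, we have $\bar\Lambda(t)\le be^{\theta t}$ for $t>0$ and $\bar\Lambda(t)\ge be^{\theta t}$ for $t<0$. By Jensen's inequality,
$$\begin{aligned}\lim J_+&=E\big[1\{G>0\}e^{-\Lambda_+}+1\{G<0\}\bar\Lambda(G)\big]\\&\ge E\big[1\{G>0\}e^{-\bar\Lambda(G)}+1\{G<0\}\bar\Lambda(G)\big]\ \ge\ \mathcal J_\theta(b)\ \ge\ \mathcal J^*.\end{aligned}$$
The same holds for $J_-$. Since $\lim(J_++J_-)\le2\mathcal J^*$, every one of these inequalities is an equality. In particular, $\min\mathrm{Obj}/n\to2\mathcal J^*$, which proves the assertion about the algorithm.

Equality in the last two inequalities forces $b=b^*$ and $\mu=b^*e^{\theta^2/2}\delta_\theta$. This gives the stated number and location of the prototypes. Equality in Jensen's inequality forces $\Lambda_+=b^*e^{\theta G}$ almost surely on $\{G>0\}$. Applying the same conclusions to the other class, we also have $E[\Lambda_-\mid G]\le b^*e^{-\theta G}$.

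**Step 4: the risk.** On $\{G>0\}$, the limiting process almost surely has a unique largest point. Given $(G,\Lambda_+,\Lambda_-)$, that point belongs to class $-$ with probability $\Lambda_-/(\Lambda_++\Lambda_-)$. This expression is increasing and concave in $\Lambda_-$, so
$$E\Big[\frac{\Lambda_-}{\Lambda_++\Lambda_-}\,\Big|\,G\Big]\le\frac{1}{1+e^{2\theta G}}\qquad\text{on }\{G>0\}.$$
The case $G<0$ is symmetric. Hence $\limsup R(\mathcal P)\le\mathcal R(\theta)$. Since $|\mathcal P|$ is of order $k$, we have $\theta_q(n,|\mathcal P|)\to\theta$, and (13) gives the matching lower bound. ∎

## Appendix F. The best selection

**Claim.** *Theorem 1 holds.*

*Proof.* For the lower bound, assume $\theta<\infty$. Let an optimal selection have $k'\le k$ points. Then $\theta_q(n,k')\le\theta_q(n,k_*)$. We also have $\log k'\le2\log k_*$ and $\ell\le(q+1)\log(n/k_*)$, so $(2\log k'/p)^{q/2}\sqrt\ell$ is bounded. Applying (13) along convergent subsequences gives $\liminf R^*(n,k)\ge\mathcal R(\theta)$.

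For the upper bound, a single prototype suffices when $\theta=0$. Otherwise fix $0<\theta'<\theta$. The function $\theta_q(n,\cdot)$ increases on $[1,k_*]$ and tends to zero at bounded arguments, and the ratio of its values at consecutive large integers in this interval tends to one. So there are integers $k'\le k_*$ with $k'\to\infty$ and $\theta_q(n,k')\to\theta'$.

Since $\theta_q(n,k_*)/\theta_q(n,k')\le(\log k_*/\log k')^{q/2}$, we have $k_*/k'\to\infty$. Theorem 3 provides a selection with $O_P(k')=o_P(k)$ points and limiting risk $\mathcal R(\theta')$. Let $\theta'\uparrow\theta$. ∎

**Claim.** *Theorem 2 holds.*

*Proof.* Truncating $f$ at degree $Q$ changes the label on a set whose expected measure tends to zero as $p\to\infty$ and then $Q\to\infty$. It changes $R^*$ by at most the measure of that set. So we may assume that $a_r=0$ for $r>Q$, with $Q>q$.

For $r>q$ and any $k\le n$,
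$$(2\log k/p)^{r}\,\ell\le C\ell^{r+1}/p^{r}\to0.$$
Appendix B therefore applies with $\theta=0$ for each such $r$. For any sequence of selections, the limiting function $h$ depends only on $G_1,\dots,G_q$. The best prediction of $\operatorname{sign}\sum_ra_rG_r$ from these variables is $\operatorname{sign}\sum_{r\le q}a_rG_r$. Two standard normal variables with correlation $a$ differ in sign with probability $\pi^{-1}\arccos a$. This proves the lower bound.

If $a_1=\dots=a_q=0$, a single prototype attains the bound. Otherwise let $\bar f=\sum_{r\le q}a_rf_r$, take $k=\lfloor\sqrt n\rfloor$, and fix $M>0$. Since $\rho^{-2q}\asymp(p/\ell)^q=o(\ell)$, Claim 2 of Appendix C applies with $w=\pm M(a_1,\dots,a_q,0,\dots,0)$. After rescaling, it gives functions $\alpha^\pm$ with supremum $o_P(1)$ and with $\Lambda^\pm$ within $o_P(1)$ of $e^{\pm M\bar f}$ in $L^1(\sigma)$.

Independently for each $j$, put $x_j$ in $\mathcal P_+$ with probability $\alpha^+(x_j)$, in $\mathcal P_-$ with probability $\alpha^-(x_j)$, and in neither otherwise. Given $f$ and a test point $x$, the counts $N_\pm(x)$ are binomial with means $\Lambda^\pm(x)$. If only balls of one class cover $x$, then the nearest prototype belongs to that class. Hence the expected measure of $\{\hat c\ne\operatorname{sign}\bar f\}$, given $f$, is at most
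$$\int\Big[\exp(-e^{M|\bar f|})+e^{-M|\bar f|}\Big]d\sigma+o_P(1).$$
By (A2), this tends to zero as $p\to\infty$ and then $M\to\infty$. Also by (A2), the risk of $\operatorname{sign}\bar f$ tends to $\pi^{-1}\arccos\sqrt{a_1^2+\dots+a_q^2}$. This proves the upper bound. ∎
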